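\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\K{\mathbb K}
\newcommand\E{\mathbb E}
\newcommand\sca[1]{\langle #1\rangle}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\rk{rank}
\DeclareMathOperator\diag{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Exact Tensor Decomposition at the Optimal Order for Given Overcompleteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
The \emph{overcompleteness} $\sigma$ of a decomposition $T=\sum_{i=1}^m\lambda_i\sca{a_i,X}^d$ is the largest ratio between the number of components in a subspace and the dimension of that subspace. For $m\ge n$ vectors in general position in $n$-space it equals $m/n$. We show that real components whose lines meet at angles at least $\theta$ are unique, and can be computed exactly, once $d$ exceeds a constant times
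\[
\min\Big\{\sigma,\ \frac1\theta\Big(1+\frac{\log\sigma}{\log(2/\theta)}\Big)\Big\}.
\]
Neither $m$ nor $n$ enters. Over $\C$ the same holds with the factor $1/\theta^2$ in place of $1/\theta$. Both bounds are optimal up to an absolute constant. In particular, the sums-of-squares algorithm of Taveira Blomenhofer, which was shown to be exact at degree $2m$, is exact at this order. For measures with $m=o(R^2)$ nodes, where $R$ is the ratio of radius to separation, we also find the best leading constant: moments up to degree $(2\pi+o(1))R$ suffice in every dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{How much data does a decomposition need?}
Let $\mu=\sum_{i=1}^m\lambda_i\delta_{a_i}$ be a measure on $\R^n$ with positive weights. Its moments of degree $d$ can be stored in the form
\begin{equation}\label{eq:T}
T=\sum_{i=1}^m\lambda_i\sca{a_i,X}^d ,
\end{equation}
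which is a symmetric tensor of order $d$. In \emph{moment decomposition} we know all moments up to degree $d$ and look for the nodes and weights. In \emph{tensor decomposition} we know only \eqref{eq:T} and look for its summands. The input has $n^{O(d)}$ entries, so $d$ should be as small as possible.

Taveira Blomenhofer \cite[Theorem 4.1]{TB18} proved that a sums-of-squares (SOS) procedure, the \emph{$v$-algorithm}, solves the first problem exactly for $d=2m$. For separated unit vectors, \cite[\S5]{TB18} analyses lower degrees and obtains approximate recovery. We ask at which order exact recovery becomes possible.

\paragraph{Overcompleteness}
The number $m$ is a poor measure of difficulty. Jennrich's algorithm \cite{Har70} finds any number of linearly independent components from a tensor of order three. High orders are needed only if some subspace contains many more components than its dimension. We therefore assume that each subspace of dimension $r$ contains at most $\sigma r$ components, and look for bounds in terms of $\sigma$.

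\paragraph{Separation}
Without further assumptions the order has to grow linearly with $\sigma$, as binary forms show. But many lines in one plane must meet at small angles. If all angles are at least $\theta$, a much lower order should suffice. We determine this order as a function of $\sigma$ and $\theta$.

\section{Overview}

\subsection{Outline of this Paper}
Section \ref{sec:prelim} introduces the two condition parameters and the function spaces that we use. Section \ref{sec:exact} states the decomposition theorems, reduces them to an interpolation theorem and shows that they are optimal. Section \ref{sec:testimony} proves the interpolation theorem and is the core of the paper. Section \ref{sec:constant} deals with the leading constant.

\subsection{Results and Related Work}
Put $\beta=1$ for $\K=\R$ and $\beta=2$ for $\K=\C$. Our main result (Theorems \ref{thm:tensor} and \ref{thm:moment}) is that the order needed for exact decomposition is, up to an absolute constant,
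\begin{equation}\label{eq:Phi}
\Phi_\K(\sigma,\theta):=\min\Big\{\sigma,\ \theta^{-\beta}\Big(1+\frac{\log\sigma}{\log(2/\theta)}\Big)\Big\}.
\end{equation}
The closest earlier guarantees known to us are listed below, for real unit vectors and $\theta\le1/2$. We write $\bar\sigma$ for the spectral norm of $\sum_ia_ia_i^T$.

\begin{center}
\begin{tabular}{lll}
 & order & recovery\\ \hline
Taveira Blomenhofer \cite{TB18} & $2m$ & exact\\
Segre bound, see \cite{NT20} & $O(\sigma)$ & exact\\
Kunis, M\"oller, von der Ohe \cite{KMO16} & $O(n/\theta)$ & exact\\
Schramm, Weitz \cite[Lemma 4.3]{SW15} & $O(\theta^{-2}\log m)$ & exact\\
Ma, Shi, Steurer \cite[Thm.~1.5]{MSS16} & $O(\theta^{-2}\log(2\bar\sigma)\log\frac1\varepsilon)$ & squared error $O(\varepsilon)$
\end{tabular}
\end{center}

Taking traces gives $\sigma\le\bar\sigma\le m$ for the least admissible $\sigma$, and a volume comparison gives $m\le(3/\theta)^n$. So $\Phi_\R$ is at most a constant times each entry of the table. It also improves on the bound $O(\theta^{-1}\log m)$, which one gets by combining the Chebyshev polynomials of \cite[\S5.1]{TB18} with diagonal dominance. Note that $\bar\sigma$ is of order $m$ as soon as all components correlate with one fixed vector, while $\sigma$ may stay bounded.

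For instance, let $m=\theta^{-10}n$ separated real components be in general position. Then order $O(1/\theta)$ suffices for every $n$. This much is already needed for $n=2$. For large $n$, every bound in the table is at least of order $\theta^{-2}\log(1/\theta)$.

Kruskal's criterion and its generalisation by Lovitz and Petrov, which Sivan \cite{Siv26} recently made algorithmic, ignore separation and need an order proportional to $\sigma$. Our results concern exact input, whereas \cite{MSS16} tolerates noise. Remark \ref{rem:noise} explains why no noise bound in terms of $\sigma$ and $\theta$ alone can hold.

The passage from interpolation to decomposition is classical, see e.g.\ \cite{IK99,KMO16,GHJV18}. The new part is the interpolation theorem. We do not construct the interpolating polynomials. Instead we assume a linear dependence and estimate the growth of certain spaces of polynomials on its support in two ways. Separation forces their dimension to grow by a constant factor every $O(\theta^{-\beta})$ degrees. Low overcompleteness forces them to grow like polynomials in only $O(1+\log\sigma/\log(2/\theta))$ variables. The two estimates collide at the order \eqref{eq:Phi}. Borrowed tools are credited where they appear.

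Our second result, Theorem \ref{thm:constant}, gives the sharp constant $2\pi$. It is related to Ingham's inequality \cite{Ing36} and its analogue on spheres by Marzo and Pridhnani \cite{MP13}, where the constant grows with the dimension.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
Throughout, $\K$ is $\R$ or $\C$, and $\sca{a,X}=\sum_ja_jX_j$ is bilinear. Norms of vectors are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $[D,B]=DB-BD$. Logarithms are natural. The constants $C$ and those hidden in $O(\cdot)$ are absolute. Two tensor decompositions are the same if their summands agree up to order.
\end{notation}

\subsection{Condition}

\begin{defi}
Let $\sigma\ge1$ and $0<\theta\le1$. A finite set $A\subset\K^n\setminus\{0\}$ is a \emph{$(\sigma,\theta)$-configuration} if
\begin{enumerate}
\item every linear subspace of dimension $r$ contains at most $\sigma r$ elements of $A$, and
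\item for distinct $a,b\in A$, the distance from $a/\|a\|$ to the line $\K b$ is at least $\theta$.
\end{enumerate}
\end{defi}

The distance in the second condition is the sine of the angle between the two lines. Both conditions survive rescaling the vectors and passing to subsets.

\begin{remark}\label{rem:hom}
This sine equals $\|a\wedge b\|/(\|a\|\|b\|)$. Hence, for $x,x'$ in the unit ball of $\K^n$, the sine of the angle between $(1,x)$ and $(1,x')$ is at least $\|x-x'\|/2$.
\end{remark}

\subsection{Forms as Functions on the Components}

Let $V_t\subseteq\C^A$ be the space of restrictions to $A$ of complex forms of degree $t$, and put $h_t(A)=\dim V_t$. For subspaces $U,U'\subseteq\C^A$, let $UU'$ be the span of all pointwise products. The number $h_t(A)$ does not change when the vectors are rescaled. It is nondecreasing in $t$, since we can multiply by a linear form without zeros on $A$. We have $h_t(A)=|A|$ exactly if the powers $\sca{a,X}^t$, $a\in A$, are linearly independent. For real $A$, all these ranks are the same over $\R$ and over $\C$.

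We say that $c\in\C^A$ \emph{annihilates} $U$ if $\sum_ac_ap(a)=0$ for all $p\in U$. Let $S$ be the support of $c$. We give $\C^S$ the inner product
\begin{equation}\label{eq:ip}
(p\mid p')_c=\sum_{a\in S}|c_a|\,p(a)\overline{p'(a)}
\end{equation}
and write operators as matrices in the orthonormal basis $\varepsilon_a=|c_a|^{-1/2}\mathbf 1_a$. Multiplication by a function is then a diagonal matrix. The next lemma is a pointwise form of the usual bound on Hilbert functions of Cayley--Bacharach sets.

\begin{lem}\label{lem:half}
Let $c\ne0$ have support $S$, let $N\subseteq\C^S$ be a subspace, and suppose that $c$ annihilates $NN$. Then the orthogonal projection $P$ onto $N$ satisfies $P_{aa}\le1/2$ for all $a\in S$. In particular, $\dim N\le|S|/2$.
\end{lem}

\begin{proof}
Let $(p_i)$ be an orthonormal basis of $N$, so that $P_{aa}=|c_a|\sum_i|p_i(a)|^2$. The functions $p_i'=\overline{c\,p_i}/|c|$ are orthonormal as well, and $(p_i\mid p_j')_c=\sum_ac_ap_i(a)p_j(a)=0$. Since $|p_i'|=|p_i|$, the projection $P'$ onto their span has the same diagonal as $P$. Now use $P+P'\preceq I$.
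\end{proof}

\section{Exact Moment and Tensor Decomposition}\label{sec:exact}

\begin{thm}[Tensor decomposition at the optimal order]\label{thm:tensor}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] Let $a_1,\dots,a_m\in\K^n$ form a $(\sigma,\theta)$-configuration, let $\lambda_i\in\K\setminus\{0\}$, and let $d\ge C\,\Phi_\K(\sigma,\theta)$. Then $T=\sum_i\lambda_i\sca{a_i,X}^d$ has no other decomposition with at most $m$ terms. The decomposition can be computed from $T$, with probability one, by $\binom{n+d}{d}^{O(1)}$ arithmetic operations and one $m\times m$ eigendecomposition.
\item[(b)] Let $\sigma\ge2$, $\theta\le1/2$ and $1\le d\le\Phi_\K(\sigma,\theta)/C$. Then some tensor of order $d$ has two different decompositions, each on a $(\sigma,\theta)$-configuration. For $\K=\R$ all weights can be taken positive.
\end{enumerate}
\end{thm}

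\begin{thm}[Moment decomposition at the optimal order]\label{thm:moment}
Let $\mu=\sum_{i=1}^m\lambda_i\delta_{a_i}$ be a measure on $\R^n$ with all $\lambda_i>0$, and let $\sigma\ge1$, $R\ge1/2$. Suppose that every affine subspace of dimension $j$ contains at most $\sigma(j+1)$ nodes. Suppose also that the nodes lie in a ball of radius $r>0$ and have pairwise distances at least $r/R$. If
\[
d\ \ge\ C\min\Big\{\sigma,\ R\Big(1+\frac{\log\sigma}{\log 4R}\Big)\Big\},
\]
then $\mu$ is the only positive measure with its moments up to degree $d$, and the $v$-algorithm computes $\mu$ exactly from these moments. For $\sigma\ge2$ and $R\ge1$, the bound on $d$ is optimal up to the constant.
\end{thm}

With the condition parameters of \cite{TB18} one may take $R=\sqrt{\kappa_{\max}/\kappa_{\min}}$. The positive parts of both theorems rest on the following result, which we prove in \S\ref{sec:testimony}.

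\begin{thm}[Interpolation]\label{thm:interp}
Every $(\sigma,\theta)$-configuration $A\subset\K^n$ satisfies $h_s(A)=|A|$ for all $s\ge C\,\Phi_\K(\sigma,\theta)$.
\end{thm}

\subsection{Moment Decomposition}\label{sec:moment}

Algorithm \ref{alg:v} is the $v$-algorithm of \cite[\S4.1]{TB18}, in the variant that reads off each node as a weighted mean. It uses only moments of degree at most $2s+1$.

\begin{algorithm}[h]
\caption{The $v$-algorithm of \cite{TB18}, with weights of degree $2s$}\label{alg:v}
\begin{algorithmic}[1]
\REPEAT
\STATE Draw a uniformly random unit vector $v$.
\STATE Maximise $\E_\mu[W\sca{v,X}]$ over the SOS polynomials $W$ of degree at most $2s$ that satisfy $\E_\mu[W]=1$ and vanish at all nodes found so far.
\STATE Given an optimiser $W^*$, output the node $a=\E_\mu[W^*X]$ and the weight $1/W^*(a)$.
\UNTIL{the programme is infeasible}
\end{algorithmic}
\end{algorithm}

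\begin{lem}\label{lem:moment}
Suppose there are real polynomials $p_1,\dots,p_m$ of degree at most $s$ with $p_j(a_i)=\delta_{ij}$. Then Algorithm \ref{alg:v} outputs $\mu$ with probability one, and no other positive measure has the same moments up to degree $2s+2$.
\end{lem}

\begin{proof}
Almost surely the values $\sca{v,a_i}$ are distinct. Let $a_j$ have the largest value among the nodes not yet found. For feasible $W$, the objective is a convex combination of the values at these nodes, with coefficients $\lambda_iW(a_i)$. The feasible polynomial $p_j^2/\lambda_j$ attains $\sca{v,a_j}$. In the language of \cite{TB18}, it is a \emph{testimony}. Hence every optimiser has $\lambda_iW^*(a_i)=\delta_{ij}$, and the output is $a_j,\lambda_j$. After $m$ rounds the programme is infeasible.

A positive measure $\mu'$ with the same moments integrates each of $(1-\sum_jp_j)^2$ and $p_j^2\|X-a_j\|^2$ to zero. So at $\mu'$-almost every point some $p_j$ is nonzero, and that point is $a_j$. Finally, $\mu'(\{a_j\})=\E_{\mu'}[p_j]=\lambda_j$.
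\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}, except for optimality]
Move the nodes into the unit ball by a translation and a dilation. By Remark \ref{rem:hom}, the vectors $(1,a_i)$ form a $(\sigma,\frac1{2R})$-configuration. Theorem \ref{thm:interp} provides the polynomials required in Lemma \ref{lem:moment}, with $s=\lfloor d/2\rfloor-1$.
\end{proof}

\subsection{Tensor Decomposition}

\begin{proof}[Proof of Theorem \ref{thm:tensor}(a)]
We apply Jennrich's method to a flattening. Put $s=\lfloor(d-1)/2\rfloor$. By Theorem \ref{thm:interp}, the matrix $Q$ with columns $(a_i^\alpha)_{|\alpha|=s}$ has rank $m$. Draw $v\in\R^n$ at random, so that all $\sca{a_i,v}\neq0$. Up to a common factor, the partial derivatives of $T$ of order $2s+1$ at $v$ are the entries of the matrices
\[
H_j=Q\,\diag_i\big(\lambda_i\sca{a_i,v}^{d-2s-1}a_{ij}\big)\,Q^T,\qquad j=1,\dots,n .
\]
The matrix $H=\sum_jv_jH_j=Q\diag_i(\lambda_i\sca{a_i,v}^{d-2s})Q^T$ has rank $m$. Let $I$ index $m$ independent rows of $H$. Then the row submatrix $Q_I$ is invertible, and
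\[
(H_j)_{II}\,(H_{II})^{-1}=Q_I\,\diag_i\big(a_{ij}/\sca{a_i,v}\big)\,Q_I^{-1}.
\]
The points $a_i/\sca{a_i,v}$ are distinct, so a random combination of these matrices has simple eigenvalues. Its eigenbasis diagonalises all of them and yields these points. The weights then solve a linear system, whose solution is unique because $h_d=m$.

A second decomposition with at most $m$ terms gives a second factorisation of $H$. As $\rk H=m$, it has exactly $m$ terms, its matrix $Q$ has rank $m$, and its diagonal factor is invertible. The computation above therefore returns this decomposition as well, so the two agree.
\end{proof}

\subsection{Optimality and Qualitative Aspects}

\begin{proof}[Proof of Theorem \ref{thm:tensor}(b) and of optimality in Theorem \ref{thm:moment}]
We count dimensions. With $R=1/(2\theta)\ge1$, put
\[
\rho=\min\{R^\beta,\sigma/2\}\ge1,\qquad
k=\Big\lfloor\frac{\log\sigma}{\log2\rho}\Big\rfloor\ge1,\qquad
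d_1=\Big\lfloor\frac{k\rho}{1000}\Big\rfloor,\qquad N=\binom{d_1+k}{k}.
\]
The unit ball of $\K^k$ contains at least $\max\{\rho^k,e^{k/8}\}$ points with pairwise distances at least $1/R$. The first number comes from a maximal separated set and a volume comparison. For the second, choose vertices of $\{\pm k^{-1/2}\}^k$ with Hamming distances at least $k/4$ greedily, and use Hoeffding's inequality.

If $\rho\ge3$, then $N\le(e(1+\rho/1000))^k<\rho^k$. If $\rho\le3$, then $N=\sum_j\binom{d_1}j\binom kj\le e^{2\sqrt{d_1k}}<e^{k/8}$. In both cases $N<(2\rho)^k\le\sigma$, and we can pick $N+1$ of the points. On them, some nonzero vector $c$ with entries in $\K$ annihilates all polynomials of degree at most $d_1$.

Since $\sum_xc_x=0$, the support of $c$ splits into two nonempty parts. For $\K=\R$ we split by sign. This gives two measures with disjoint supports, at most $\sigma$ nodes each, and equal moments up to degree $d_1$. By Remark \ref{rem:hom}, the vectors $(1,x)$ give two decompositions on $(\sigma,\theta)$-configurations for every order $d\le d_1$.

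It remains to see that $\Phi_\K=O(k\rho)$. This is clear if $\rho=\sigma/2$. Otherwise $\rho\ge\theta^{-\beta}/4$, $\ 2\rho\le(2/\theta)^2$ and $k\ge\frac13(1+\log\sigma/\log2\rho)$.
\end{proof}

Orthogonal direct sums of this example have the same $\sigma$ and $\theta$. So the lower bound persists for arbitrarily large $m$ and $n$.

\begin{remark}[Noise]\label{rem:noise}
Fix any $d$ and take the example with $\theta=1/2$ and $\sigma$ large. In a space of higher dimension, an arbitrarily small perturbation makes all its components linearly independent. We obtain two $(1,\frac14)$-configurations that stay far apart while their tensors are arbitrarily close. Thus a stability estimate needs a further condition parameter.
\end{remark}

\section{Existence of Testimonies}\label{sec:testimony}

In this section we prove Theorem \ref{thm:interp}. Let $A$ be a nonempty $(\sigma,\theta)$-configuration of unit vectors. By Lemma \ref{lem:half} it will be enough to interpolate on more than half of $A$, so we may discard a small fraction of the points. We fix
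\begin{equation}\label{eq:par}
\eta=\frac\theta{2000},\quad w=\big\lceil(4/\eta)^\beta\big\rceil,\quad q=10\lceil w^{1/5}\rceil,\quad k=\Big\lceil\frac{\log200\sigma}{\log q}\Big\rceil,\quad J=kq-1 .
\end{equation}
Then $10\le q\le w$ and $2^J\ge q^k\ge200\sigma$. Our aim is degree $O(kw)$.

\subsection{Choice of Coordinates}

We use two coordinate systems at once. The first makes most pairs of components almost orthogonal, but may destroy the separation. It is a version of the scaling of Barthe and Forster \cite{Bar98,For02}.

\begin{lem}\label{lem:scale}
There is an invertible matrix $M$ such that the unit vectors $\hat a=Ma/\|Ma\|$ and their Gram matrix $\Gamma_{ab}=\sum_i\hat a_i\overline{\hat b_i}$ satisfy $\sum_{b\in A}|\Gamma_{ab}|^2\le2\sigma$ for every $a\in A$.
\end{lem}

\begin{proof}
For $x\in\R^A$ put $K(x)=I+\sum_ae^{x_a}aa^*$ and $\Psi(x)=\log\det K(x)-\frac1{2\sigma}\sum_ax_a$. By Cauchy--Binet, $\det K(x)$ is a combination with fixed positive coefficients of the terms $\exp(\sum_{a\in S}x_a)$, where $S$ runs over the linearly independent subsets of $A$.

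Choose such an $S$ greedily among the points with $x_a>0$, in order of decreasing $x_a$. For each $\tau>0$ it contains a basis of the span of $\{a:x_a>\tau\}$, hence at least a $1/\sigma$ fraction of this set. Integration over $\tau$ gives $\sum_{a\in S}x_a\ge\frac1\sigma\sum_a\max\{x_a,0\}$. So $\Psi(x)-\|x\|_1/(2\sigma)$ is bounded below, and $\Psi$ has a minimiser $x$.

At this point $e^{x_a}a^*K(x)^{-1}a=1/(2\sigma)$ for all $a$. With $M=K(x)^{-1/2}$ we get $\sum_a\hat a\hat a^*=2\sigma M(K(x)-I)M\preceq2\sigma I$, which implies the claim.
\end{proof}

The second system is a random affine chart followed by a Johnson--Lindenstrauss projection \cite{JL84}. It has to separate only the few pairs that the first system leaves correlated.

\begin{lem}\label{lem:chart}
There are a subset $A'\subseteq A$ with $|A'|\ge\frac34|A|$ and linear forms $\ell_0,\dots,\ell_J$ over $\K$ such that $\ell_0$ has no zero on $A'$ and the map $z=(\ell_1/\ell_0,\dots,\ell_J/\ell_0)$ satisfies:
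\begin{enumerate}
\item $\|z(a)\|\le1$ for all $a\in A'$;
\item if $a,b\in A'$ are distinct, then $\|z(a)-z(b)\|\ge\eta$ or $|\Gamma_{ab}|^2\le1/12$.
\end{enumerate}
\end{lem}

\begin{proof}
Let the form $\ell_0$ and the matrix $G\in\K^{J\times n}$ have independent standard Gaussian coefficients in $\K$. Put $v_{ab}=a/\ell_0(a)-b/\ell_0(b)$. Call $a$ \emph{bad} if one of the following holds:
\begin{itemize}
\item $|\ell_0(a)|<1/20$, or $|\ell_0(a)|>5$, or $\|Ga\|>5\sqrt J$;
\item $\|Gv_{ab}\|<\frac14\sqrt J\|v_{ab}\|$ for some $b\ne a$ with $|\Gamma_{ab}|^2>1/12$.
\end{itemize}
Each of the first three events has probability at most $0.04$, by the bound on the Gaussian density or by Markov's inequality. In the last event there are at most $24\sigma$ candidates $b$, by Lemma \ref{lem:scale}. The Chernoff bound $\Pr[\chi^2_N\le xN]\le(ex)^{N/2}$, with $N=\beta J$ and $x=1/16$, shows that each contributes at most $2^{-J}\le1/(200\sigma)$, conditionally on $\ell_0$. So $a$ is bad with probability at most $0.24$.

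Fix an outcome in which the set $A'$ of points that are not bad has $|A'|\ge\frac34|A|$. Let $\ell_1,\dots,\ell_J$ be the rows of $G/(100\sqrt J)$. The first claim is immediate. For the second, separation gives $\|v_{ab}\|\ge\theta/|\ell_0(a)|\ge\theta/5$. If $|\Gamma_{ab}|^2>1/12$, then $\|z(a)-z(b)\|\ge\|v_{ab}\|/400\ge\eta$.
\end{proof}

\begin{notation}
From now on, functions are restricted to $A'$. Put $z_0=1$. Let $Z_t$ be the space of functions given by forms of degree $t$ in $z_0,\dots,z_J$. Thus $Z_t\subseteq Z_{t+1}$ and $\ell_0^tV_lZ_t\subseteq V_{l+t}$. For $S\subseteq A'$ we write
\[
g_S(l,t)=\dim\,(V_lZ_t)|_S .
\]
Multiplication by $\ell_0$ shows that $g_S(l+1,t)\ge g_S(l,t)$.
\end{notation}

\subsection{Separation Forces Fast Growth}

We average projections to get an operator that almost commutes with the coordinates. This device is familiar from Voiculescu's work on quasicentral approximate units \cite{Voi79}.

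\begin{lem}\label{lem:fast}
Let $c\neq0$ have support $S\subseteq A'$ and annihilate $V_{2l}Z_{2(t+w)}$. Then
\[
g_S(l+1,t+w)\ge\tfrac32\,g_S(l,t).
\]
\end{lem}

\begin{proof}
Use the inner product \eqref{eq:ip}. Let $P_i$ be the projection onto $(V_lZ_i)|_S$, with $P_{-1}=0$. Put $E_i=P_i-P_{i-1}$ and $g_i=\tr P_i=g_S(l,i)$. We may assume $g_{t+w}\le\frac32g_t$, since otherwise we are done. Define
\[
B=\frac1w\sum_{i=t}^{t+w-1}P_i,\qquad\text{so that}\qquad g_t\le\|B\|_F^2\le\tr B .
\]

\emph{Distant pairs.} Let $D_j$ be multiplication by $z_j$, for $1\le j\le J$. These matrices are diagonal, and $\sum_jD_jD_j^*\preceq I$. We have
\[
[D_j,P_i]=(I-P_i)D_jP_i-P_iD_j(I-P_i).
\]
The two terms are orthogonal. As $D_j$ is normal, both have the squared Frobenius norm $\tr(P_iD_jD_j^*)-\|P_iD_jP_i\|_F^2$. As $D_j$ raises the degree in $z$ by at most one, the first term equals $E_{i+1}D_jE_i$. Therefore
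\[
\sum_{i=t}^{t+w-1}\sum_j\|[D_j,P_i]\|_F^2\le2\sum_{i=t}^{t+w-1}\sum_j\|E_{i+1}D_j\|_F^2\le2(g_{t+w}-g_t)\le g_t .
\]
Cauchy--Schwarz gives $\sum_j\|[D_j,B]\|_F^2\le g_t/w$. If $\K=\R$, then $D_j$ is self-adjoint, so
\begin{equation}\label{eq:jacobi}
[D_j,P_i]=E_{i+1}D_jE_i-E_iD_jE_{i+1}.
\end{equation}
These matrices are orthogonal for different $i$, and the bound improves to $g_t/w^2$. This is where the two fields differ. In both cases the choice of $w$ yields
\[
\sum_{a,b}|B_{ab}|^2\,\|z(a)-z(b)\|^2=\sum_j\|[D_j,B]\|_F^2\le\frac{\eta^2}{16}\,\|B\|_F^2 .
\]
So the pairs with $\|z(a)-z(b)\|\ge\eta$ carry at most $1/16$ of $\|B\|_F^2$.

\emph{The diagonal.} Lemma \ref{lem:half} applies to $P_{t+w}$. Since $B_{aa}=(B\varepsilon_a\mid P_{t+w}\varepsilon_a)_c$, it gives $B_{aa}^2\le\frac12\|B\varepsilon_a\|^2$. So the diagonal carries at most half of $\|B\|_F^2$.

\emph{The remaining pairs.} These have $|\Gamma_{ab}|^2\le1/12$ by Lemma \ref{lem:chart}. The entrywise product $B'_{ab}=B_{ab}\Gamma_{ab}$ therefore satisfies
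\[
\tr B'=\tr B,\qquad\|B'\|_F^2\le\Big(\frac1{16}+\frac12+\frac1{12}\Big)\|B\|_F^2\le\frac23\tr B .
\]
As $B'$ is Hermitian, $\rk B'\ge(\tr B')^2/\|B'\|_F^2\ge\frac32\tr B\ge\frac32g_t$.

On the other hand, $B'=\sum_i\hat D_iB\hat D_i^*$, where $\hat D_i$ is multiplication by $a\mapsto\hat a_i$. These functions are linear forms divided by the common function $\|Ma\|$. Hence the range of $B'$ lies in $\|Ma\|^{-1}(V_{l+1}Z_{t+w})|_S$, and $\rk B'\le g_S(l+1,t+w)$.
\end{proof}

\subsection{Low Overcompleteness Forces Slow Growth}

Macaulay's theorem limits the growth of a Hilbert function in terms of its size. That is of no use here, because $|A|$ is unbounded. We prove instead a kind of Noether normalisation with a denominator: on most of $A'$, the $J+1$ variables $z_j$ can be replaced by only $k$ variables. The tool is the following relative of Green's hyperplane restriction theorem \cite{Gre89}.

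\begin{lem}\label{lem:schur}
Let $\mathcal S$ be the space of complex forms of a fixed degree in a fixed number of variables, and let $\mathcal E\subseteq\mathcal S$ be a subspace. Let $U$ be finite-dimensional and let $\varphi:\mathcal S\otimes U\to H$ be linear and surjective. Then some unitary change of variables $\gamma$ satisfies
\[
\dim\varphi(\gamma\mathcal E\otimes U)\ge\frac{\dim\mathcal E}{\dim\mathcal S}\,\dim H .
\]
\end{lem}

\begin{proof}
Give $\mathcal S$ a unitarily invariant inner product and $U$ any inner product. Let $\Pi$ and $\Pi_\gamma$ be the projections onto $(\ker\varphi)^\perp$ and $\gamma\mathcal E\otimes U$. The left side equals $\rk(\Pi\Pi_\gamma)$, which is at least $\|\Pi\Pi_\gamma\|_F^2=\tr(\Pi\Pi_\gamma)$. The unitary group acts irreducibly on $\mathcal S$. By Schur's lemma, the Haar average of $\Pi_\gamma$ is $(\dim\mathcal E/\dim\mathcal S)I$. Finally, $\tr\Pi=\dim H$.
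\end{proof}

Here is a first consequence. Let $y_1,\dots,y_k$ be functions on a finite set, let $Y_j$ be the space of functions given by forms of degree $j$ in them, and let $U$ be any space of functions. For $j\ge w$, apply the lemma to $H=UY_j$, with $\mathcal E$ the multiples of the $w$-th power of one variable. Then $\varphi(\gamma\mathcal E\otimes U)$ is a single function times $UY_{j-w}$, so
\begin{equation}\label{eq:poly}
\dim UY_{j-w}\ \ge\ \prod_{i=1}^{k-1}\frac{j-w+i}{j+i}\cdot\dim UY_j\ \ge\ \Big(1-\frac{kw}j\Big)\dim UY_j .
\end{equation}

\begin{lem}[Normalisation with a denominator]\label{lem:noether}
Put $u=9q^4$ and $t_1=ku(q+1)$. There are complex linear combinations $y_1,\dots,y_k$ of $z_0,\dots,z_J$ and a linear form $f$, vanishing on at most $|A'|/200$ points of $A'$, such that
\begin{equation}\label{eq:reduce}
f\,Z_{i+kq}\subseteq V_1\,Y_{kq}\,Z_i\qquad\text{for all }i\ge t_1 .
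\end{equation}
\end{lem}

\begin{proof}
We use twice that $\binom{kq-1+k}k\le(e(q+1))^k\le(3q)^k$.

Let $\mathcal S$ be the space of forms of degree $t=ku$ in $J+1$ variables. Let $\mathcal E$ be spanned by the monomials of degree at least $kq$ in the first $k$ variables. For a monomial outside $\mathcal E$ there are $\binom{kq-1+k}k$ choices of the first $k$ exponents, and then at most $\binom{t+J-k}{J-k}$ choices of the others. Hence
\[
1-\frac{\dim\mathcal E}{\dim\mathcal S}\le(3q)^k\,\frac{\binom{t+J-k}{J-k}}{\binom{t+J}J}\le(3q)^k\Big(\frac Jt\Big)^k\le\Big(\frac{3q^2}u\Big)^k .
\]
Apply Lemma \ref{lem:schur} to the multiplication map from $\mathcal S\otimes V_1$ onto $H=V_1Z_t\subseteq\C^{A'}$. Let $y_1,\dots,y_k$ be the images of the first $k$ variables under $\gamma$. Then the subspace $H'=V_1Y_{kq}Z_{t-kq}$ satisfies $\dim H/H'\le(3q^2/u)^k|A'|$.

Now consider the monomials $z^{u\alpha}$ in $z_0,\dots,z_J$ with $|\alpha|=k$. They have degree $t$, and there are $\binom{J+k}k\le(3q)^k$ of them. Let $\mathcal K$ be the space of linear forms $f$ on $\C^n$ with $fz^{u\alpha}\in H'$ for all these $\alpha$. Its codimension is at most
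\[
(3q)^k\dim H/H'\le(9q^3/u)^k|A'|=q^{-k}|A'|\le\frac{|A'|}{200\sigma}.
\]
The common zeros of $\mathcal K$ form a subspace whose dimension is this codimension. By the bound on the overcompleteness, it contains at most $|A'|/200$ points of $A'$. A generic $f\in\mathcal K$ vanishes at no other point of $A'$.

Finally, a monomial $z^\nu$ of degree at least $t_1=u(k+J+1)$ has $\sum_j\lfloor\nu_j/u\rfloor\ge k$. So it is divisible by one of the $z^{u\alpha}$. If $|\nu|=i+kq$ with $i\ge t_1$, we get $fz^\nu\in H'Z_{i+kq-t}=V_1Y_{kq}Z_i$.
\end{proof}

Put
\[
A''=\{a\in A':f(a)\ne0\},\qquad L=\lceil6w/q\rceil,\qquad t^*=t_1+Lkq-w .
\]

\begin{lem}\label{lem:slow}
For every $S\subseteq A''$ and every $l\ge0$ we have $g_S(l+L,t^*)\ge\frac56\,g_S(l,t^*+w)$.
\end{lem}

\begin{proof}
Restrict all functions to $S$, and put $U=V_{l+L}Z_{t_1}$. Applying \eqref{eq:reduce} $L$ times gives $f^LV_lZ_{t^*+w}\subseteq UY_{Lkq}$. Since $f$ has no zero on $S$, it follows that $\dim UY_{Lkq}\ge g_S(l,t^*+w)$. Moreover, $UY_{Lkq-w}\subseteq V_{l+L}Z_{t^*}$. Now use \eqref{eq:poly} with $j=Lkq\ge6kw$.
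\end{proof}

\subsection{Reaching all Components}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
\emph{More than half of the points.} Put $r=\lfloor5\log\sigma\rfloor+1$ and $l^*=1+r(L+1)$. Suppose that some $c\ne0$ with support $S\subseteq A''$ annihilates $V_{2l^*}Z_{2(t^*+w)}$. For $l\le l^*$, the vector $c\,\ell_0^{2(l^*-l)}$ has the same support and annihilates $V_{2l}Z_{2(t^*+w)}$. Lemmas \ref{lem:slow} and \ref{lem:fast} give
\[
g_S(l+1+L,t^*)\ge\tfrac56\,g_S(l+1,t^*+w)\ge\tfrac54\,g_S(l,t^*).
\]
We start from $g_S(1,t^*)\ge h_1(S)\ge|S|/\sigma$ and apply this $r$ times. As $(5/4)^5>e$, we reach $g_S(l^*,t^*)>|S|$, which is impossible.

Hence $V_{2l^*}Z_{2(t^*+w)}$ restricts to all of $\C^{A''}$. With $s_0=2(l^*+t^*+w)$ we obtain
\begin{equation}\label{eq:half}
h_{s_0}(A)\ge|A''|\ge\tfrac{199}{200}\cdot\tfrac34|A|>\tfrac12|A| .
\end{equation}

\emph{All points.} The number $s_0$ depends only on $\sigma$, $\theta$ and $\K$. So \eqref{eq:half} also holds for every nonempty subset of $A$ in place of $A$. If some $c\ne0$ annihilated $V_{2s_0}\subseteq\C^A$, its support $S$ would satisfy $h_{s_0}(S)\le|S|/2$ by Lemma \ref{lem:half}. Therefore $h_{2s_0}(A)=|A|$.

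\emph{The degree.} We have $r=O(k\log q)$ and $L+1=O(w/q)$, so $l^*=O(kw)$. Also $t^*+w=O(kq^5+kw)=O(kw)$. By \eqref{eq:par}, $w=O(\theta^{-\beta})$ and $k=O(1+\log\sigma/\log(2/\theta))$. This gives the second term of the minimum in \eqref{eq:Phi}.

\emph{The first term.} This is a weak form of the Segre bound, and we recall the matroid argument, cf.\ \cite{NT20}. Fix $a\in A$. The images of the other points in $\K^n/\K a$ are nonzero. A subfamily of them that spans $j\ge1$ dimensions has at most $\sigma(j+1)\le\lceil2\sigma\rceil j$ members. By the Rado--Horn theorem \cite{Hor55}, a family with this property splits into $\lceil2\sigma\rceil$ linearly independent subfamilies. None of the corresponding subsets of $A$ has $a$ in its span. So a product of $\lceil2\sigma\rceil$ linear forms vanishes on $A\setminus\{a\}$ but not at $a$. Thus $h_{\lceil2\sigma\rceil}(A)=|A|$.
\end{proof}

\section{The Leading Constant}\label{sec:constant}

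The constants of \S\ref{sec:testimony} are large. If the number of nodes is small compared with $R^2$, the commutator argument can be carried out without asymptotic loss.

\begin{thm}[The constant $2\pi$]\label{thm:constant}
Let $R\ge1$. Let the $m$ nodes of a positive measure $\mu$ lie in a ball of radius $r>0$ in $\R^n$, with pairwise distances at least $r/R$. If
\[
d\ \ge\ 2\pi R+\sqrt{32m}+10,
\]
then the moments up to degree $d$ determine $\mu$ among all positive measures, and the $v$-algorithm computes it. For $d\le2\pi R-3$, uniqueness fails for such a measure in the plane with $m\le2\pi R$.
\end{thm}

\begin{proof}
We may assume that the ball is the unit ball. Put $t_0=\lfloor\sqrt{2m}\rfloor$ and, in this proof only, $w=\lfloor\pi(2R+1)/4\rfloor+1$. Then $s=2(t_0+w)\le\pi R+\sqrt{8m}+4$. By Lemma \ref{lem:moment} it suffices to interpolate in degree $s$. Suppose instead that a real vector $c\ne0$ on the nodes annihilates all polynomials of degree at most $s$.

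We work with real functions on the support of $c$ and the inner product \eqref{eq:ip}. Let $P_i$ project onto the polynomials of degree at most $i$. Put $E_i=P_i-P_{i-1}$ and $e_i=\tr E_i$, and let $D_\nu$ be multiplication by $X_\nu$.

Since $\sum_ie_i\le m<\sum_{i\le t_0}(i+1)$, there is a $t$ with $1\le t\le t_0$ and $e_t\le t$. The sequence $(e_i)$ is the Hilbert function of the standard graded algebra associated with the filtration by degree. By Macaulay's theorem \cite[Theorem 4.2.10]{BH93}, such a function satisfies $e_{i+1}\le e_i$ whenever $e_i\le i$. Hence $e_t\ge e_{t+1}\ge\cdots$.

We use a cosine window, as in \cite{Ing36}. With $\alpha=\pi/(2w)$ and $\psi_j=\cos j\alpha-\cos(j+1)\alpha$, put
\[
B=\sum_{j=0}^{w-1}\psi_jP_{t+j}=P_{t-1}+\sum_{j=0}^w\cos(j\alpha)E_{t+j}.
\]

\emph{Lower bound for the commutators.} Let $\Sigma=\diag(\operatorname{sign}c_a)$ and $P=P_{t+w}$. Then $P\Sigma P=0$. Every matrix $M$ with $M=PM$ therefore has $\tr(M^T\Sigma M\Sigma)=0$. This says that exactly half of $\|M\|_F^2$ comes from the pairs with $c_ac_b<0$. We apply this to $B$ and to each $[D_\nu,B]$, and get
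\begin{equation}\label{eq:low}
\sum_\nu\|[D_\nu,B]\|_F^2=2\sum_{c_ac_b<0}B_{ab}^2\|a-b\|^2\ge R^{-2}\|B\|_F^2 .
\end{equation}

\emph{Upper bound.} Put $b_j=\sum_\nu\|E_{t+j+1}D_\nu E_{t+j}\|_F^2$. As in \eqref{eq:jacobi}, the left side of \eqref{eq:low} equals $2\sum_{j=0}^{w-1}\psi_j^2b_j$. We have
\[
b_{j-1}+b_j\le\sum_\nu\|D_\nu E_{t+j}\|_F^2\le e_{t+j},\qquad
\psi_j=\tan\tfrac\alpha2\,\big(\sin j\alpha+\sin(j+1)\alpha\big).
\]
It follows that
\[
2\sum_{j=0}^{w-1}\psi_j^2b_j\le4\tan^2\tfrac\alpha2\sum_{j=0}^w\sin^2(j\alpha)\,e_{t+j}\le4\tan^2\tfrac\alpha2\sum_{j=0}^w\cos^2(j\alpha)\,e_{t+j}\le4\tan^2\tfrac\alpha2\,\|B\|_F^2 .
\]
For the middle step, pair $j$ with $w-j$ and use that $e_{t+j}$ is nonincreasing.

Together with \eqref{eq:low} this gives $\tan(\alpha/2)\ge1/(2R)$. But $\alpha/2<1/(2R+1)$, and $\tan x\le x/(1-x)$ on $(0,1)$. So $\tan(\alpha/2)<1/(2R)$, a contradiction.

\emph{Sharpness.} Let $m=\lfloor\pi/\arcsin\frac1{2R}\rfloor$. From $x\le\arcsin x\le x/\sqrt{1-x^2}$ we get $2\pi R-2<m\le2\pi R$. The regular $m$-gon on the unit circle has side length at least $1/R$. The moments of degree at most $m-1$ of its uniform measure do not change under rotation.
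\end{proof}

\section{Conclusions and Open Problems}

The order needed for exact decomposition is governed by the overcompleteness and the separation of the components, however many there are. At the order $\Phi_\K(\sigma,\theta)$, up to a constant factor, uniqueness sets in and the $v$-algorithm or a flattening already finds the decomposition. So in the worst case over $(\sigma,\theta)$-configurations, generating higher moments by SOS methods, as suggested in \cite[\S6]{TB18}, can lower the order of the input by at most a constant factor. We leave the following questions open.

\begin{enumerate}
\item Does the constant $2\pi$ of Theorem \ref{thm:constant} persist if only $\sigma=o(R^2)$ is assumed, with no bound on $m$?
\item By Remark \ref{rem:noise}, stability needs a stronger parameter such as $\bar\sigma$. How much noise can be tolerated at order $C\,\Phi_\K(\bar\sigma,\theta)$?
\item Our testimonies come from a proof by contradiction. Is there an explicit construction of the same degree?
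\end{enumerate}

\end{document}
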